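# Local Certificates and Sharp Thresholds for Graphical Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent confounders turn a sparse precision matrix into a sparse plus low-rank matrix. Given a graph of direct dependencies and a number $r$ of confounders, we ask whether every violation of this model is witnessed by a bounded number of observed variables. We answer this question for every class of graphs that is closed under taking subgraphs, and we find two different thresholds. Membership in the model is decided by principal submatrices of bounded size if and only if the class omits some graph. For $r\ge2$, the polynomial constraints of the model are generated by constraints on boundedly many variables if and only if the class omits some bipartite graph. Both properties therefore hold for trees, planar graphs and graphs of bounded degeneracy, with no genericity or incoherence assumption. Our proofs delete observed variables and solve the decomposition problem again on those that remain.

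## 1 Introduction

A model with hidden variables is useful only if data can contradict it. In factor analysis, a single tetrad on four observed variables can refute the hypothesis of one common cause. In most applications, however, the observed variables also influence each other directly. Every direct dependence can absorb an association that would otherwise count as evidence. It is then unclear whether a wrong hypothesis can be refuted by any small group of variables.

Our goal is to determine when it can. We start from the model of Yu and Honorio [1] for linear structural equation models (SEMs) with latent confounders, which builds on [2, 3]. They split the precision matrix into a sparse part and a low-rank part, remove a terminal node, and solve the same problem on the remaining nodes. Our inductions resemble this remove-and-solve step. They marginalize nodes in order to estimate a graph, whereas we condition on nodes in order to describe the model.

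The closest to our goal is Question 29 of Drton, Sturmfels and Sullivant [4], which concerns factor analysis, that is, a diagonal sparse part. Drton and Xiao [5] showed that covariance submatrices of size $2r+2$ decide membership for $r\le2$ factors. Brouwer and Draisma [6] found generators of the ideal for $r=2$. Draisma [7] proved that the Zariski closure is determined by bounded submatrices for every $r$. This was generalized in [8], where the statement for ideals is listed as open. We ask the same question for an arbitrary sparse part. The arguments of [6, 7, 8] rely on invariance under all permutations of the variables, which a graph with edges generally destroys.

Other lines of work address related questions. The paper [9] studies identifiability with one latent source, and [10] places the sparsity in the factor loadings. The paper [11] studies low-rank completion with generic entries. For Euclidean distance matrices, whose diagonal is known, [12] compresses completion problems with few missing entries per row to bounded size.

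**Contributions.** We prove that the model is local on every class of graphs with bounded clique size, with an explicit bound $O(r^2(d+1))$ for maximum degree $d$. We prove that its ideal is generated in bounded degree on every class that excludes a complete bipartite subgraph. We then show that both conditions are necessary for classes closed under subgraphs, the second one for $r\ge2$. The main new tool is a Hilbert basis theorem in which maps that preserve non-adjacency take the place of permutations.

## 2 Preliminaries

This section fixes notation, defines the model, and states the two properties that we study.

### 2.1 Notations

Let $G$ be a simple undirected graph on a set $V$ of $p$ nodes. We write $i\sim j$ if $i=j$ or if $i$ and $j$ are adjacent. Such a pair is *hidden*, and every other pair is *visible*. For $T\subseteq V$, let $N[T]=\{i: i\sim j\text{ for some }j\in T\}$, and let $G[T]$ be the induced subgraph.

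A graph is *$K_t$-free* if it has no clique of size $t$. It is *$K_{t,t}$-free* if it has no complete bipartite subgraph, induced or not, with $t$ nodes on each side. We write $\Omega_{A,B}$ for the submatrix with rows $A$ and columns $B$. A submatrix or minor is visible if all of its entries are indexed by visible pairs.

### 2.2 A Sparse Plus Low-Rank Model with Latent Confounders

The model with graph $G$ and at most $r\ge1$ latent confounders [2] is the set of precision matrices
$$\mathcal M(G,r)=\{\Omega\succ0:\ \Omega=\mathbf S-\Gamma\Gamma^\top,\ \ \Gamma\in\mathbb R^{p\times r},\ \ \mathbf S_{ij}=0\text{ for all visible }(i,j)\}.$$
A *realization* on $A\subseteq V$ is a family of vectors $\gamma_i\in\mathbb R^r$, $i\in A$, such that
$$\gamma_i^\top\gamma_j=-\Omega_{ij}\qquad\text{for all visible pairs in }A.\tag{1}$$
For $\Omega\succ0$, we have $\Omega_{A,A}\in\mathcal M(G[A],r)$ exactly when a realization on $A$ exists. For Gaussian data, $\Omega_{A,A}$ is the precision matrix of the variables in $A$ given the other observed variables.

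Let $I(G,r)$ be the ideal of real polynomials in the entries of $\Omega$ that vanish on $\mathcal M(G,r)$. The parameters range over an open set, and each hidden entry contains its own free parameter $\mathbf S_{ij}$. Hence $I(G,r)$ is generated by the kernel of the substitution
$$\Omega_{ij}\mapsto-\gamma_i^\top\gamma_j\tag{2}$$
on polynomials in the visible entries.

### 2.3 Two Notions of Locality

**Definition 2.1 (Locality).** Fix $r$ and a class $\mathcal C$ of graphs.

- The *model is local* on $\mathcal C$ if there is an $h$ with the following property. For all $G\in\mathcal C$ and $\Omega\succ0$, we have $\Omega\in\mathcal M(G,r)$ whenever $\Omega_{A,A}\in\mathcal M(G[A],r)$ for all $|A|\le h$.
- The *equations are local* on $\mathcal C$ if there is an $h$ such that, for all $G\in\mathcal C$, the ideals $I(G[A],r)$ with $|A|\le h$ generate $I(G,r)$.

## 3 Main Results

We first give a sufficient condition for each notion of locality. We then show that both conditions are sharp, and we close with the consequence for SEMs. All proofs are in the appendices.

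### 3.1 Locality of the Model

**Theorem 3.1 (Local certificates for membership).** For all $r$ and $t$, the model is local on the class of $K_t$-free graphs.

The proof takes a minimal counterexample and deletes each node in turn. Two of the resulting realizations assign different lengths to only boundedly many nodes. This allows us to repair one realization so that it covers the deleted node. For bounded degree, a shorter argument gives an explicit size.

**Proposition 3.2 (Explicit bound for bounded degree).** On graphs of maximum degree at most $d$, the model is local with $h=(r+1)^2(d+1)+r+1$.

### 3.2 Locality of the Equations

Next, we turn to the polynomial constraints, which generalize tetrads and pentads.

**Theorem 3.3 (Bounded degree of the constraints).** For all $r$ and $t$ there is an $m$ such that $I(G,r)$ is generated in degree at most $m$ for every $K_{t,t}$-free graph $G$. The equations are local on this class with $h=2m$.

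Here deletion enters through a determinant. Border a visible $r\times r$ minor with the row and column of one hidden entry $(a,b)$. The coefficient of that entry is the original minor. Thus the terms that contain a hidden entry are governed by the same problem on the nodes outside $N[\{a,b\}]$, with one confounder fewer. The neighbors of $a$ or $b$ also form a simpler problem, because they have used up one of their possible common neighbors.

### 3.3 Sharp Thresholds

The following construction shows that neither hypothesis can be dropped.

**Proposition 3.4 (Violations without small witnesses).** For all $r$ and $h$, there are a matrix $\Omega\succ0$, a graph $G_1$ and a bipartite graph $G_2$ such that:

i) $\Omega\notin\mathcal M(G_1,r)$, but $\Omega_{A,A}\in\mathcal M(G_1[A],r)$ for all $|A|\le h$;

ii) if $r\ge2$, some polynomial in $I(G_2,r)$ is nonzero at $\Omega$, but $I(G_2[A],r)$ vanishes at $\Omega$ for all $|A|\le h$.

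Combining these results gives the classification.

**Theorem 3.5 (Two thresholds).** Let $\mathcal C$ be a class of graphs closed under isomorphism and taking subgraphs.

i) For $r\ge1$, the model is local on $\mathcal C$ if and only if $\mathcal C$ omits some graph.

ii) For $r\ge2$, the equations are local on $\mathcal C$ if and only if $\mathcal C$ omits some bipartite graph.

**Remark 3.6.** The class of bipartite graphs lies between the two thresholds. Every matrix outside the model has a small witness, but the witness may have to be an inequality, even when a polynomial equation is violated.

### 3.4 Consequences for SEMs with Latent Confounders

Consider the SEM $\mathbf x=\mathbf B\mathbf x+\mathbf C\mathbf z+\boldsymbol\varepsilon$ of [1]. Here $\mathbf B$ is supported on a given directed acyclic graph (DAG), $\mathbf z\in\mathbb R^r$ is latent, and $\mathbf C$ and the positive noise variances are arbitrary. Its precision matrix lies in $\mathcal M(G,r)$, where $G$ is the moral graph. For the following DAGs this description is exact.

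**Corollary 3.7 (Locality for SEMs).** Suppose that every node has at most $d$ parents and that these parents are pairwise adjacent. Then the precision matrices of the SEM form exactly $\mathcal M(G,r)$. Both the model and its equations are local, with bounds that depend only on $r$ and $d$.

## 4 Concluding Remarks

We have classified the subgraph-closed sparsity assumptions under which a model with latent confounders has a local description. The proof of Theorem 3.3 gives no value for $m$, and the bound behind Theorem 3.1 comes from repeated use of Ramsey's theorem. Finding the true growth rates remains open. Another direction is to treat DAGs with nonadjacent parents, for which $\mathcal M(G,r)$ is only a relaxation.

## A Precision Matrices of SEMs with Latent Confounders

We prove Corollary 3.7. By changing $\mathbf C$, we may assume that $\mathbf z$ has identity covariance. Let $\mathbf N$ be the diagonal noise covariance. Then
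$$\Omega^{-1}=\mathbf S^{-1}+\Lambda\Lambda^\top,\qquad \mathbf S=(\mathbf I-\mathbf B)^\top\mathbf N^{-1}(\mathbf I-\mathbf B),\qquad \Lambda=(\mathbf I-\mathbf B)^{-1}\mathbf C,$$
and $\Lambda\in\mathbb R^{p\times r}$ is arbitrary. For positive definite $\Omega$ and $\mathbf S$, the matrices $\Omega^{-1}-\mathbf S^{-1}$ and $\mathbf S-\Omega$ have equal rank, and one is positive semidefinite exactly when the other is. The matrix $\mathbf S$ above is supported on $G$ and the diagonal. It remains to show that every $\mathbf S\succ0$ with this support has the displayed form.

Take a terminal node $i$, and set $\mathbf N_{ii}=1/\mathbf S_{ii}$ and $\mathbf B_{ij}=-\mathbf S_{ij}/\mathbf S_{ii}$ for $j\ne i$, as in [1, 3]. Taking the Schur complement at $i$ changes only entries among the parents of $i$. These are pairwise adjacent, so we can continue by induction.

Finally, $G$ is the skeleton of the DAG. In any subgraph, the last node in a topological order has degree at most $d$. So $G$ is $K_{d+2}$-free and $K_{d+1,d+1}$-free, and Theorems 3.1 and 3.3 apply. ∎

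## B Proofs

### B.1 Proof of Theorem 3.1

Suppose that there is no realization on $V$, but that there is one on every proper subset. It suffices to bound $p$ in terms of $r$ and $t$. We call a set *large* if its size can be made to exceed any given function of $r$ and $t$ by taking $p$ large enough.

Fix a node $o$ and a realization $\gamma$ on $V\setminus\{o\}$. For each $i\ne o$, fix a realization $\gamma^i$ on $V\setminus\{i\}$, and put
$$D_i=\{i,o\}\cup\{j\ne i,o:\ \|\gamma^i_j\|\ne\|\gamma_j\|\}.$$
On an independent set avoiding $i$ and $o$, the Gram matrices of $\gamma^i$ and $\gamma$ differ by a diagonal matrix of rank at most $2r$. So $D_i\setminus\{i,o\}$ has no independent set of size $2r+1$, and Ramsey's theorem bounds $|D_i|$. Since equal Gram matrices come from isometric configurations, we also have:

$(*)$ On every independent set disjoint from $D_i$, we have $\gamma^i_j=O\gamma_j$ for a single orthogonal matrix $O$.

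Each set occurs as $D_i$ for boundedly many $i$, because $i\in D_i$. The Erdős–Rado sunflower lemma gives a large set $I$ with $D_i=D\sqcup D_i'$ for $i\in I$, where the petals $D_i'$ are pairwise disjoint. After shrinking $I$, we have $i\in D_i'=\{d_1(i),\dots,d_q(i)\}$ for a fixed $q$. By $q$ applications of Ramsey's theorem, we may also assume that each set $d_u(I)$ is independent.

Apply $(*)$ to $d_u(I\setminus\{i\})$ to obtain a matrix $O_{i,u}$. Define $\tilde\gamma^i$ on all of $V$ by keeping $\gamma^i$ outside $D_i'$ and setting $\tilde\gamma^i_{d_u(i)}=O_{i,u}\gamma_{d_u(i)}$. Then
$$\tilde\gamma^i_{d_u(i')}=O_{i,u}\,\gamma_{d_u(i')}\qquad\text{for all }i,i'\in I.\tag{3}$$
The family $\tilde\gamma^i$ satisfies (1) on all visible pairs that avoid $D_i'$. It is not a realization, so it violates (1) on a visible pair $(a(i),b(i))$ with $a(i)\in D_i'$.

We can pass to a large subset of $I$ on which $a=d_u$ for a fixed $u$ and one of the following holds.

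1. We have $b=d_v$ for a fixed $v$.
2. The map $b$ is constant, and its value lies in no petal.
3. The map $b$ is injective, and $b(I)$ is an independent set disjoint from every $D_i$ with $i\in I$.

Indeed, if the first two cases are unavailable, we can make $b$ injective with $b(i)\notin D_i$. Each $b(i)$ lies in at most one other petal. A loopless digraph of out-degree at most one is 3-colorable, so keeping a third of the indices removes these incidences. Ramsey's theorem then makes $b(I)$ independent.

Consider the $I\times I$ matrix
$$E_{i,i'}=(\tilde\gamma^i_{a(i')})^\top\tilde\gamma^i_{b(i')}+\Omega_{a(i'),b(i')}.$$
Its diagonal entries are nonzero. Its other entries vanish, since $(a(i'),b(i'))$ avoids $D_i'$ for $i'\ne i$. So $E$ has rank $|I|$.

In cases 1 and 3, eq. (3) and $(*)$ show that the first term equals $\gamma_{a(i')}^\top R_i\gamma_{b(i')}$ for an $r\times r$ matrix $R_i$. In case 2 it equals $\gamma_{a(i')}^\top v_i$ for a vector $v_i$. The second term depends only on $i'$. Hence $E$ has rank at most $r^2+1$, which contradicts that $I$ is large. ∎

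### B.2 Proof of Proposition 3.2

Take a minimal set $V$ without a realization, and realizations $\gamma^i$ on $V\setminus\{i\}$. Given $\gamma^i$, the conditions (1) on the missing vector form an inconsistent linear system in $r$ unknowns. So there are a set $A_i$ of at most $r+1$ nodes $j\not\sim i$ and numbers $x_{ij}$ with
$$\sum_{j\in A_i}x_{ij}\gamma^i_j=0,\qquad\sum_{j\in A_i}x_{ij}\Omega_{ij}\ne0.$$
The first equation gives $\sum_jx_{ij}\Omega_{i'j}=0$ for all $i'\notin X_i:=\{i\}\cup N[A_i]$. Note that $|X_i|\le1+(r+1)(d+1)$.

If $p>h$, we can choose $i_1,\dots,i_{r+2}$ with $i_v\notin X_{i_u}$ for all $u<v$. Let $\gamma=\gamma^{i_{r+2}}$, and put $y_u=\sum_jx_{i_uj}\gamma_j$ for $u\le r+1$. The matrix $(\gamma_{i_v}^\top y_u)_{u,v\le r+1}$ is triangular with nonzero diagonal. This is impossible for vectors in $\mathbb R^r$. ∎

### B.3 Proof of Theorem 3.3

Fix $t$. In this subsection, graphs are $K_{t,t}$-free, node sets are totally ordered, and polynomials have complex coefficients. We use three classical facts. In the first two, $\mathbf U$ and $\mathbf V$ are $a\times k$ and $k\times b$ matrices of variables.

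- **(F1)** [13] The kernel of the substitution $\omega\mapsto\mathbf{UV}$ is generated by the $(k+1)$-minors of $\omega$. Its image is the ring of invariants of $GL_k$ acting by $(\mathbf Ug^{-1},g\mathbf V)$. The Reynolds operator projects onto this ring and is linear over it.
- **(F2)** [13] For $a\ge k$, the products of $\ell$ maximal minors of $\mathbf U$ span an irreducible $GL_a$-module.
- **(F3)** [14] In a $K_{t,t}$-free graph, two disjoint sets of size $\ell$ are joined by $O(\ell^{2-1/t})$ edges.

The passage from well-quasi-orders to modules follows [16, 17]. Induction on the size of off-diagonal minors and the use of the Reynolds operator follow [7].

#### Two combinatorial lemmas

**Lemma B.1.** For all $q$ and $\ell$ there is an $\ell'$ such that every sequence of $\ell'$ many $q$-tuples of nodes has a subsequence $x_1,\dots,x_\ell$ with the following property. If $x_{s,u}\sim x_{s',v}$ for some $s\ne s'$, then coordinate $u$ or coordinate $v$ is constant.

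*Proof.* Color each pair $s<s'$ by recording, for all $u,v$, whether $x_{s,u}$ and $x_{s',v}$ are equal, adjacent or neither. Take a monochromatic subsequence of length $\max(\ell,2t,3)$. Each coordinate is then constant or injective.

Let $u$ and $v$ be injective coordinates. Equality for all $s<s'$ would give $x_{1,u}=x_{3,v}=x_{2,u}$. Adjacency for all $s<s'$ would give a $K_{t,t}$ between the first $t$ indices and the next $t$. ∎

Recall that a quasi-order is a *well-quasi-order* if every infinite sequence has an infinite nondecreasing subsequence. Its downward closed sets then satisfy the descending chain condition. The next lemma extends Higman's lemma [15], and its proof refines the standard greedy decomposition of words.

**Lemma B.2.** Let $G_1,G_2,\dots$ be graphs whose nodes have labels in a well-quasi-order $X$. For some $m<n$ there is an increasing injection $V(G_m)\to V(G_n)$ that maps visible pairs to visible pairs and decreases no label.

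*Proof.* We pass to subsequences freely. A *piece* consists of an interval of $V(G_n)$ for each $n$, partitioned into classes $U^1_n,\dots,U^q_n$, together with the following data for each class:

- a downward closed set $X^j\subseteq X$ that contains the labels of all $U_n^j$;
- a set $B_n^j$ of $b_j\le t$ nodes, each adjacent to all of $U^j_n$.

Given a set $F$ of nodes, call a node of $U_n^j$ *$F$-clean* if it has no neighbor in $F\setminus B_n^j$. A *word* is a finite sequence of letters $(j,x)$ with $x\in X^j$. A letter $(j,x)$ is matched by an $F$-clean node of $U_n^j$ with label at least $x$. A word is matched by an increasing sequence of nodes that match its letters. The piece is *rich* if, for each word and each $f$, the word can be matched for all large $n$ and all $|F|\le f$. Richness passes to subsequences.

We claim that, along a subsequence, every piece splits into a fixed finite succession of rich pieces and single nodes. We use induction on the multiset of the pairs $(t-b_j,X^j)$, where pairs are compared lexicographically. This order is well-founded, and so is its multiset extension, in which a pair may be replaced by finitely many smaller ones.

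If some $b_j=t$, then $|U_n^j|<t$. We make this size constant and cut the interval at the nodes of $U_n^j$. The resulting pieces lack class $j$, so the induction applies.

Otherwise, suppose that the piece is not rich. Along a subsequence, one fixed word cannot be matched for some sets $F_n$ of bounded size. Match it greedily from the left as far as possible, and cut at the matched nodes. We may assume that the number of these nodes and all sizes $|F_n\setminus B_n^j|$ are constant. For each resulting subinterval there is a letter $(j,x)$ that none of its nodes matches. In that subinterval, split class $j$ as follows.

- The $F_n$-clean nodes form a class with the smaller label set $\{x'\in X^j:x'\not\ge x\}$.
- The other nodes are sorted by their first neighbor in $F_n\setminus B_n^j$, and that neighbor is added to $B_n^j$.

The multiset decreases, which proves the claim.

Apply the claim to the whole node set, with one class and $b_1=0$. Let $C_n=\{c_n^1,\dots,c_n^f\}$ be the single nodes. We may assume that the label of each $c_n^u$ is nondecreasing in $n$. We may also assume that neither the adjacencies within $C_n$ nor the relations $c_n^u\in B_n^j$ depend on $n$.

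Let $m$ be the first remaining index. In each rich piece, read off the word of $G_m$ and repeat every letter $\ell$ times. For large $n$, these words can be matched with $F=C_n$. Every node of $G_m$ outside $C_m$ thus receives $\ell$ candidate images, and the candidate sets are disjoint and correctly ordered. If $\ell$ is large, (F3) shows that a random choice of one candidate per node is an independent set with positive probability. Make such a choice, and map $c_m^u$ to $c_n^u$.

It remains to check a visible pair $(c^u_m,i)$ with $i\in U_m^j$. Here $c_m^u\notin B_m^j$, so $c_n^u\notin B_n^j$. The image of $i$ is $C_n$-clean, so it is not adjacent to $c_n^u$. ∎

#### Templates and modules

A *template* $\Theta$ consists of:

- finitely many *ordinary* colors $\chi$, each with a height $s(\chi)\in\{1,\dots,t\}$;
- finitely many *special* colors;
- a rank $\kappa(\chi,\chi')\ge0$ for each ordered pair of ordinary colors;
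- an integer $c\ge0$.

A *$\Theta$-graph* is a graph with a color at each node, subject to two rules. Each special color is used at most once, and nodes with special colors are called *marked*. No $t$ nodes of an ordinary color $\chi$ have $s(\chi)$ common unmarked neighbors. A *morphism* $\phi:G\to G'$ is an increasing, color-preserving injection that maps visible pairs to visible pairs.

Let $P(G)$ be the polynomial ring with a variable $\omega_{ij}$ for each *ordered* visible pair and $c$ *node variables* $y_{i,1},\dots,y_{i,c}$ at each node. It is graded by $\mathbb N^V$, with $\deg\omega_{ij}=\mathbf e_i+\mathbf e_j$ and $\deg y_{i,u}=\mathbf e_i$. The word *homogeneous* refers to this grading.

The *block* $(\chi,\chi')$ has the rows of color $\chi$ and the columns of color $\chi'$. Let $J(G)$ be the ideal generated by the visible $(\kappa(\chi,\chi')+1)$-minors of all blocks with ordinary colors. Morphisms act on $P$ by renaming indices, and they preserve $J$.

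A *module* $M$ over $P$, or over a similar family of rings, assigns a $P(G)$-module $M(G)$ to each $G$, with a compatible and functorial action of morphisms. For $f_n\in M(G_n)$, let $\langle f_1,\dots,f_n\rangle(G)$ be the $P(G)$-span of their images under all morphisms into $G$. An infinite sequence is *good* if $f_n\in\langle f_1,\dots,f_{n-1}\rangle(G_n)$ for some $n$, and *bad* otherwise. The module is *Noetherian* if every sequence is good, or equivalently, if every submodule is finitely generated. This property passes to submodules, quotients and extensions.

We use two standard devices.

**Reduced sequences.** Suppose that elements of a module $F$ are sums of terms indexed by well-ordered sets, and that $(f_n)$ is bad modulo a submodule $F'$. Replace each $f_n$ by an element with smallest leading index in its coset modulo $(F'+\langle f_1,\dots,f_{n-1}\rangle)(G_n)$. The sequence stays bad, and no element of that submodule has the same leading term as $f_n$. We call the result *reduced*.

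**Free modules.** For a family of rings $R$, let $R^{(q)}(G)$ be the free $R(G)$-module with basis $e_\alpha$, $\alpha\in V^q$. Encode $e_\alpha$ as $y'_{\alpha_1,1}\cdots y'_{\alpha_q,q}$, using $q$ new variables per node. If $R[y']$ is Noetherian, then so is $R^{(q)}$, as one sees by taking the part of degree $q$ in $y'$.

**Proposition B.3.** For every template, $P/J$ is Noetherian.

Let $\pi_l$ be the sum of $\kappa(\chi,\chi')$ over the pairs with $s(\chi)+s(\chi')=l$. We prove the proposition by lexicographic induction on the *complexity* $(\pi_{2t},\dots,\pi_2)$. Adding node variables does not change the complexity.

#### Base case

If all ranks are zero, then $P/J$ is the polynomial ring in the node variables and in the $\omega_{ij}$ with a marked index. If $i$ is marked, regard $\omega_{ij}$ as a variable at $j$, tagged by "row" and the color of $i$. Otherwise regard it as a variable at $i$, tagged by "column" and the color of $j$. The variable $y_{i,u}$ has tag $u$. Order the variables by node and then by tag, and order monomials lexicographically. Morphisms preserve this order.

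Given a reduced bad sequence, label each node by its color and by the exponent vector of its variables in the leading monomial. Compare colors by equality and exponents coordinatewise. This is a well-quasi-order by Dickson's lemma. Lemma B.2 gives $m<n$ and a morphism $\phi$ such that the leading monomial of $\phi f_m$ divides that of $f_n$, a contradiction.

#### Setting up the inductive step

Among the blocks of positive rank, choose one, $(\chi_0,\chi_0')$, whose height sum $l$ is maximal. Call it *active*, and let $k\ge1$ be its rank. For a set $T$ of unmarked nodes, let $J^-(G,T)$ be the ideal generated by the visible $k$-minors of the active block whose rows and columns lie outside $N[T]$.

For $|T|\le w$, we define a recolored graph $G_T$. Number the nodes of $T$ in order. Each unmarked node records its old color $\chi$ and the set $Z\subseteq\{1,\dots,w\}$ of the numbers of its neighbors in $T$. Then:

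- The $u$-th node of $T$ gets the special color $(\chi,Z,u)$.
- Outside $T$, the color $(\chi,\emptyset)$ is ordinary, of height $s(\chi)$.
- Outside $T$, if $Z\ne\emptyset$ and $s(\chi)\ge2$, the color $(\chi,Z)$ is ordinary, of height $s(\chi)-1$. This is valid because one common neighbor has just been marked.
- Outside $T$, if $Z\ne\emptyset$ and $s(\chi)=1$, fewer than $t$ nodes record $(\chi,Z)$. They get the special colors $(\chi,Z,w+1),(\chi,Z,w+2),\dots$

Each new block inherits its old rank, except that $((\chi_0,\emptyset),(\chi_0',\emptyset))$ gets rank $k-1$. This defines a template $\Theta_w$ that depends only on $\Theta$ and $w$. Its complexity is smaller, because $\pi_l$ drops by one and the $\pi_{l'}$ with $l'>l$ remain zero. Moreover,
$$J(G_T)\subseteq J(G)+J^-(G,T).\tag{4}$$
A morphism $G_T\to G'_{T'}$ is also a morphism $G\to G'$. It preserves membership in $T$, the numbering of $T$, and adjacency between $T$ and the nodes that are unmarked in $G$.

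Let $Q(G)$ be obtained from $P(G)$ by adjoining variables $\omega_{ij}$ for the hidden pairs of the active block. Let $\mathfrak d\subseteq Q$ be generated by $J$ and all $(k+1)$-minors of the active block.

**Lemma B.4.** The $Q$-modules $(Q/\mathfrak d)^{(q)}$ are Noetherian.

*Proof.* Let $R$ be $P/J$ with the variables of the active block set to zero. Let $\mathbf U$ have a row of $k$ variables for each node of color $\chi_0$, and let $\mathbf V$ have a column of $k$ variables for each node of color $\chi_0'$. Then $R[\mathbf U,\mathbf V,y']$ is a quotient of the ring of a template of smaller complexity, so it is Noetherian. By (F1), its ring of $GL_k$-invariants is $(Q/\mathfrak d)[y']$. Given a sequence of invariants, apply the Reynolds operator to a relation $f_n=\sum g\,\phi f_m$. This makes the coefficients $g$ invariant, so the sequence is good in the invariant ring. ∎

Filter $Q$ by degree in the hidden variables. Morphisms do not increase this degree. The associated graded ring is $\bar Q=P[z]$, with one variable $z_{ij}$ for each hidden variable. A morphism sends $z_{ij}$ to $z_{\phi i,\phi j}$ if that pair is hidden, and to $0$ otherwise. Let $\bar{\mathfrak d}\subseteq\bar Q$ be spanned by the top-degree parts of the elements of $\mathfrak d$. This ideal contains $J$. Bordering a visible $k$-minor with row $a$ and column $b$ gives
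$$z_{ab}\,J^-(G,\{a,b\})\subseteq\bar{\mathfrak d}(G).\tag{5}$$

For a monomial $\mu$ in the hidden variables, choose a maximal family of its variables with pairwise disjoint index sets. Let $T_\mu$ be the union of these index sets. Every variable of $\mu$ has an index in $T_\mu$, so all indices of $\mu$ lie in $N[T_\mu]$.

If the family is large enough, Lemma B.1 selects $k+1$ of its variables that form the diagonal of a minor whose other entries are visible. Let $W(G)$ be the linear span of the variables of $P(G)$. We conclude that there is a constant $w_0$ such that
$$|T_\mu|>w_0\quad\Longrightarrow\quad\mu\in\bar{\mathfrak d}\ \text{ in }\bar Q,\quad\text{and}\quad\mu\in\mathfrak d+WQ\ \text{ in }Q.\tag{6}$$

A subscript $+$ denotes the part of positive degree in $z$.

**Lemma B.5.**

i) The $\bar Q$-modules $\bar Q_+^{(q)}/\bar{\mathfrak d}_+^{(q)}$ are Noetherian.

ii) Fix $w\le q$, and let $T_\alpha$ be the set of unmarked nodes among $\alpha_1,\dots,\alpha_w$. Then the following $P$-module is Noetherian:
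$$G\mapsto\bigoplus_{\alpha\in V^q}\frac{P(G)}{J(G)+J^-(G,T_\alpha)}\,e_\alpha.$$

*Proof.* For i), order the $z_{ij}$ lexicographically by $(i,j)$. Order the monomials $\mu e_\alpha$ lexicographically by $\mu$ and then by $\alpha$. A morphism preserves the order of those monomials that it does not send to zero.

Take a reduced bad sequence with leading terms $g_n\mu_ne_{\alpha_n}$, where $g_n\in P(G_n)$. Then $\mu_n\ne1$ and $\mu_n\notin\bar{\mathfrak d}$. By (6), the set $T_n=T_{\mu_n}$ has at most $w_0$ nodes.

Recolor $G_n$ along $T_n$. Each variable of $\mu_n$ now has an index in $T_n$. We encode it as a new node variable at its other index, tagged as in the base case, and we also encode $e_{\alpha_n}$. Morphisms of the recolored graphs keep these pairs hidden and commute with the encoding.

By induction, the sequence of encoded leading terms is good. Take the coefficient of $\mu_ne_{\alpha_n}$ in the resulting relation, and use (4). This gives
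$$g_n=\sum_{m<n,\ \phi}p_{m,\phi}\,\phi g_m+j,\qquad j\in J(G_n)+J^-(G_n,T_n),$$
where every summand has $0\ne\phi\mu_m\mid\mu_n$ and $\phi\alpha_m=\alpha_n$. The set $T_n$ contains both indices of some variable of $\mu_n$, so $j\mu_n\in\bar{\mathfrak d}$ by (5). The element
$$\sum p_{m,\phi}\,\frac{\mu_n}{\phi\mu_m}\,\phi f_m+j\mu_ne_{\alpha_n}$$
has the same leading term as $f_n$. This contradicts that the sequence is reduced.

Part ii) follows from the same argument with $\mu_n=1$ and $T_n=T_{\alpha_n}$. There, $je_{\alpha_n}$ is zero in the module by definition. ∎

It suffices to prove Proposition B.3 for sequences of homogeneous elements. Indeed, order $\mathbb N^V$ lexicographically. In a reduced bad sequence, the leading homogeneous components again form a bad sequence.

So let $\mathfrak a\subseteq P$ be generated by $J$ and a sequence $(f_n)$ of homogeneous elements, and put
$$\mathfrak b=\mathfrak aQ+\mathfrak d,\qquad\mathfrak c=\mathfrak b\cap P.$$
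By Lemma B.4, there is an ideal $\mathfrak a_0=J+\langle f_1,\dots,f_{n_0}\rangle$ with $\mathfrak b=\mathfrak a_0Q+\mathfrak d$. We have $\mathfrak a_0\subseteq\mathfrak a\subseteq\mathfrak c$. We will show that $\mathfrak c/\mathfrak a_0$ is Noetherian. Then $\mathfrak a/\mathfrak a_0$ is finitely generated, so the sequence is good modulo $J$.

#### Eliminating the hidden entries

**Lemma B.6.** The module $\mathfrak c/J$ is finitely generated.

*Proof.* Call a degree in $\mathbb N^V$ *$w$-dominated* if the unmarked nodes of its support lie in $N[T]$ for some set $T$ of at most $w$ unmarked nodes. Call a family of graded spaces *dominated* if, for one $w$ and all $G$, it is nonzero only in $w$-dominated degrees.

For a graded $P$-module $M$, let $H_j(M)$ be the $j$-th homology of the Koszul complex $M\otimes\bigwedge^\bullet W$. Thus $H_j(M)(G)=\operatorname{Tor}_j^{P(G)}(M(G),\mathbb C)$. It is functorial in $G$, and it is annihilated by $W$ and by the annihilator of $M$. Both $W$ and $\bigwedge^2W$ embed in finite direct sums of the spaces $\mathbb C^{(q)}$.

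Let $M=Q/\mathfrak b$, with its filtration $M_0\subseteq M_1\subseteq\cdots$ by hidden degree. Then $M_0=P/\mathfrak c$. The module $\bar M_+=\bigoplus_{e\ge1}M_e/M_{e-1}$ is a quotient of $\bar Q_+/\bar{\mathfrak d}_+$.

The module $H_1(M)$ is a subquotient of $M\otimes W$. By Lemma B.4, it is generated over $Q$ by finitely many homogeneous classes $\xi$. It is annihilated by $\mathfrak d+WQ$. By (6), it is therefore spanned over $\mathbb C$ by the elements $\mu\cdot\phi\xi$ with $|T_\mu|\le w_0$. The degree of such an element is supported on $N[T_\mu]$ and the image of $\phi$. Hence $H_1(M)$ is dominated.

Likewise, Lemma B.5 i) shows that $H_2(\bar M_+)$ is finitely generated over $\bar Q$. It is annihilated by $W$ and $\bar{\mathfrak d}$, so (6) shows that it is dominated. In each degree the filtration is finite, and the long exact sequences give $\dim H_2(M/M_0)\le\dim H_2(\bar M_+)$ in that degree. The exact sequence
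$$H_2(M/M_0)\longrightarrow H_1(M_0)\longrightarrow H_1(M)$$
now shows that $H_1(M_0)$ is dominated.

If $\mathfrak c(G)$ is a proper ideal, then $H_1(M_0)(G)=\mathfrak c(G)/W(G)\mathfrak c(G)$. Otherwise $\mathfrak c(G)$ is generated by $1$. By the graded Nakayama lemma, there is a $w$ such that every $\mathfrak c(G)$ is generated by homogeneous elements of $w$-dominated degrees.

If the lemma were false, some sequence $g_n\in\mathfrak c(G_n)$ of such elements, with dominating sets $T_n$, would be bad modulo $J$. Recolor along $T_n$. By induction and (4), some $g_n$ lies in
$$\langle g_1,\dots,g_{n-1}\rangle(G_n)+J(G_n)+J^-(G_n,T_n).$$
Every generator of the last ideal involves an unmarked node outside $N[T_n]$, so that ideal is zero in the degree of $g_n$. Taking this homogeneous component gives a contradiction. ∎

#### Filling in the hidden entries

**Lemma B.7.** Let $f\in\mathfrak c(G_0)$, and let $T$ be the set of unmarked nodes of $G_0$. There is an $\ell'$ such that
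$$J^-(G,\phi T)^{\ell'}\,\phi f\subseteq\mathfrak a_0(G)\qquad\text{for every morphism }\phi:G_0\to G.$$

*Proof.* Modulo the $(k+1)$-minors of the active block, write $f\equiv\sum_uq_ua_u$ with $q_u\in Q(G_0)$ and $a_u\in\mathfrak a_0(G_0)$. Let $e\ge1$ bound the total degrees of $f$, the $q_u$ and the $a_u$. Put $\ell=2e$.

Let $\omega_{A,B}$ be a visible submatrix of the active block of $G$, with $|A|,|B|\ge k$ and with $A$ and $B$ outside $N[\phi T]$. For constant matrices $X\in\mathbb C^{k\times A}$ and $Y\in\mathbb C^{B\times k}$, and for $(i,j)$ in the active block of $G_0$, put
$$\delta=\det(X\omega_{A,B}Y),\qquad\nu_{ij}=\omega_{\phi i,B}\,Y\operatorname{adj}(X\omega_{A,B}Y)\,X\,\omega_{A,\phi j}.$$
These are elements of $P(G)$. If $(i,j)$ is visible, the Cauchy–Binet formula gives
$$\delta\,\omega_{\phi i,\phi j}-\nu_{ij}=\det\begin{bmatrix}X\omega_{A,B}Y&X\omega_{A,\phi j}\\ \omega_{\phi i,B}Y&\omega_{\phi i,\phi j}\end{bmatrix}\in J(G).\tag{7}$$

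Suppose that $\delta\ne0$. Define $\psi:Q(G_0)\to P(G)[1/\delta]$ by $\omega_{ij}\mapsto\nu_{ij}/\delta$ on the active block, and by $\phi$ on all other variables. The matrix $(\nu_{ij})$ factors through dimension $k$, so $\psi f=\sum_u\psi(q_u)\psi(a_u)$. For $a\in P(G_0)$ of degree at most $e$, eq. (7) shows that $\delta^e\psi(a)$ is a polynomial congruent to $\delta^e\phi a$ modulo $J(G)$. Each $\delta^e\psi(q_u)$ is also a polynomial. Multiplying by $\delta^{2e}$ gives
$$\delta^\ell\,\phi f\in\mathfrak a_0(G),\tag{8}$$
which holds trivially when $\delta=0$.

The $(k+1)$-minors of $\omega_{A,B}$ lie in $J(G)$. Modulo these minors, (F1) allows us to write $\omega_{A,B}=\mathbf{UV}$, so that $\delta^\ell=\det(X\mathbf U)^\ell\det(\mathbf VY)^\ell$. As $X$ varies, the first factor spans a nonzero submodule of the irreducible module in (F2), and hence all of it. The same holds for the second factor. Therefore (8) remains true when $\delta^\ell$ is replaced by any product of $\ell$ many $k$-minors of $\omega_{A,B}$.

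Finally, take $\ell'$ from Lemma B.1 with $q=2k$. Given $\ell'$ generators of $J^-(G,\phi T)$, apply that lemma to their tuples of rows and columns. Suppose that a row of one selected minor and a column of another formed a hidden pair. One of the two coordinates would be constant, so this pair would occur within a single visible minor, which is impossible. Thus the $\ell$ selected minors lie in one visible submatrix $\omega_{A,B}$, and their product multiplies $\phi f$ into $\mathfrak a_0(G)$. ∎

#### End of the induction

For $f$ as in Lemma B.7, let $F_n(G)\subseteq(P/\mathfrak a_0)(G)$ be the sum of the images of $J^-(G,\phi T)^n\phi f$ over all $\phi$. Then $F_0$ is the submodule generated by $f$, and $F_{\ell'}=0$.

The quotient $F_n/F_{n+1}$ is generated by the products of $\phi f$ with $n$ minors. Index each product by the tuple $\alpha$ that lists the values of $\phi$ and then the rows and columns of the minors. Morphisms preserve this set of tuples. With $w=|V(G_0)|$, the generator indexed by $\alpha$ is annihilated by $J(G)+J^-(G,T_\alpha)$. So $F_n/F_{n+1}$ is a subquotient of the module in Lemma B.5 ii), and $F_0$ is Noetherian.

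By Lemma B.6, $\mathfrak c/\mathfrak a_0$ is a finite sum of such modules $F_0$, so it is Noetherian. This proves Proposition B.3.

#### Deduction of the theorem

Take the template with one ordinary color of height $t$, rank $r$, no special colors, and $c=0$. Every ordered $K_{t,t}$-free graph is a graph of this template. Let $\mathfrak a(G)\subseteq P(G)$ be the kernel of $\omega_{ij}\mapsto-\gamma_i^\top\gamma_j$. These ideals contain $J$ and are preserved by morphisms.

By Proposition B.3, they are generated by $J$ and the images of finitely many polynomials. Hence they are generated in degree at most some $m=m(r,t)$. Identifying $\omega_{ij}$ with $\omega_{ji}$ and taking real and imaginary parts gives the same bound for the real kernel of (2), and thus for $I(G,r)$.

That kernel is $\mathbb N^V$-graded, so its generators can be chosen homogeneous. A homogeneous generator of total degree at most $m$ involves a set $A$ of at most $2m$ nodes, and it lies in $I(G[A],r)$. ∎

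### B.4 Proof of Proposition 3.4

There are graphs with arbitrarily large girth and average degree [18], and every graph has a bipartite subgraph with at least half of its edges. So there is a bipartite graph $H$ with sides $V_+$ and $V_-$, with $p$ nodes, more than $rp$ edges, and girth greater than $h$. Let $G_1$ be the complement of $H$. Let $G_2$ consist of the pairs between $V_+$ and $V_-$ that are not edges of $H$.

The polynomials $-\gamma_i^\top\gamma_j$ for $ij\in E(H)$ outnumber their $rp$ variables. Hence they satisfy a nonzero real polynomial relation $f$, which lies in both $I(G_1,r)$ and $I(G_2,r)$. Choose nonzero real numbers $\Omega_{ij}$ for $ij\in E(H)$ with $f(\Omega)\ne0$. Set the other off-diagonal entries to zero, and make the diagonal large enough that $\Omega\succ0$.

If $|A|\le h$, then $H[A]$ is a forest. So there are nonzero reals $a_i$ with $a_ia_j=-\Omega_{ij}$ on its edges. The vectors $(a_i,0,\dots,0)$ form a realization for $G_1[A]$, which proves i).

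For ii), put $\gamma_i=a_i(1,\pm\sqrt{-1},0,\dots,0)/\sqrt2$ for $i\in A\cap V_\pm$. Then $\gamma_i^\top\gamma_j$ is zero within a side and equals $a_ia_j$ across the sides. These complex vectors satisfy (1) for $G_2[A]$. By (2), every polynomial in $I(G_2[A],r)$ vanishes at $\Omega$. ∎

### B.5 Proof of Theorem 3.5

If $\mathcal C$ omits a graph with $t$ nodes, then all of its members are $K_t$-free, and Theorem 3.1 applies. If it omits a bipartite graph with $t$ nodes, then all of its members are $K_{t,t}$-free, and Theorem 3.3 applies. The two converses are parts i) and ii) of Proposition 3.4. ∎
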